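# On the Cost of Reusing Samples in Rank Regression from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank regression when $M$ random pairs are drawn from one set of $N$ samples and compared by a possibly noisy oracle. Pairs that share a sample are dependent, and existing distribution-free guarantees stop improving at order $1/N$, however many pairs are compared. We show that the cost of this dependence is confined to a small part of the population. For every class of rankings of VC dimension $d$ and every feature distribution, noiseless comparisons yield error $O(d/M+d/N^2)$ outside a set of samples of mass $O(d/N)$. All three terms are optimal, and label noise changes only the first. We deduce the minimax ranking error for every class and distribution, up to a factor $O(d)$ in $N$ and $M$. This gives a necessary and sufficient condition for comparisons to beat the $1/N$ rate of class labels.

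## 1. Introduction

In rank regression, an expert compares pairs of samples, and a learner uses the answers and the sample features to rank samples it has not seen. The approach is most attractive when samples are scarce, as in medicine: $N$ samples carry only $N$ class labels, but about $N^2/2$ comparisons.

The value of these additional answers is unclear, because comparisons that share a sample are dependent. Kadıoğlu et al. [1] addressed this dependence for linear scores and Gaussian features. They reach parameter accuracy $\epsilon$ with $N=\tilde O(d/\epsilon^2)$ samples and $M=\tilde O(dN/\epsilon^2)$ comparisons, which saves no samples over class labels. They ask for lower bounds, for the trade-off between samples, comparisons and label noise, and for the regimes in which comparisons outperform class labels.

Worst-case theory suggests a discouraging answer. A part of the population of mass $1/N$ may be absent from the dataset, and no number of comparisons can then place it. The worst-case fraction of misordered pairs is thus of order $d/N$, a rate that $N/2$ disjoint pairs already achieve. We prove that *this is the only obstruction*: outside one set of mass $O(d/N)$, as many as $N^2$ dependent comparisons are as useful as independent ones.

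Our contributions are the following.

- For any class of VC dimension $d$ and any distribution, error $\epsilon$ outside a set of mass $\delta\ge\epsilon$ is attainable with
$$N=O\big(d/\delta+\sqrt{d/\epsilon}\big)\ \text{ samples and }\ M=O(d/\epsilon)\ \text{ noiseless comparisons.}$$
Both bounds are tight.
- Label noise is paid for in comparisons alone. A black-box reduction transfers guarantees for independent pairs to reused samples, with the same $N$.
- Comparisons attain ordinary ranking error $o(1/N)$ exactly when the class cannot move a small set of samples far while nearly preserving the order of the rest. Under a Lipschitz condition in dimension $D$, the error is $O(N^{-1-1/D}+1/M)$, which is tight for a family of ReLU networks.

## 2. Related Work

*Rank aggregation* orders a fixed set of samples without using features [2, 3]. Its guarantees concern only the samples that were compared. Our reduction extends guarantees of this kind to unseen samples.

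In *rank regression*, the standard tool is the theory of $U$-processes. Clémençon et al. [4] and Papa et al. [5] obtain rates as fast as $\log N/N$ when all pairs are labeled. Subsampling pairs is analyzed in [6, 7], where $O(N)$ pairs preserve the $N^{-1/2}$ rate. General comparison graphs are treated through fractional colorings and matchings [8, 9, 10], and high-arity PAC theory characterizes which classes of relations are learnable [11, 12]. The effective sample size in these bounds is at most of order $N$. Faster decay has been observed for linear scores: Nguyen et al. [13] report simulations in which the order of $N$ linear measurements gives squared error $N^{-4}$.

Closest to our setting is [1], whose sampling model we use without the linear and Gaussian assumptions. Closest in technique is one-inclusion prediction [14]. The count of monomials in Lemma 5 follows Pabbaraju [15], and Li [16] uses the same mechanism to predict many labels at once. We make it tolerant to wrong labels and apply it at two levels, first to samples and then to pairs. Describing a minimax rate by a modulus of continuity is an idea of Donoho and Liu [17]. The tail bound in Appendix E is a variant of Janson's inequality [18].

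## 3. Problem Formulation

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\bar M=\min\{M,\binom N2\}$. Unless stated otherwise, $c,C>0$ are absolute constants. We make the measurability assumptions customary in VC theory.

**Generative Model.** A *ranking* is a strict total order on a feature space $\mathcal X$. We encode it as $h:\mathcal X^2\to\{\pm1\}$, with $h(x,y)=+1$ if $x$ is above $y$ or $x=y$. A score function defines a ranking once ties are broken by a fixed order. Let $\mathcal H$ be a class of rankings whose VC dimension, as functions of pairs, is at most $d$, where $d\ge1$. Linear scores on $\mathbb R^d$ are an example, and any fixed ReLU architecture has finite $d$ [19].

Features $X_1,\dots,X_N$, with $N\ge6$, are i.i.d. from an arbitrary distribution $\mu$. The pairs $(I_m,J_m)$, $m\in[M]$, are i.i.d. uniform pairs of distinct indices, independent of the features. Given all of these, the labels $Y_m\in\{\pm1\}$ are independent, and $Y_m=+1$ with probability $p(X_{I_m},X_{J_m})$. We assume that $p(x,x)=1$, that $p(x,y)+p(y,x)=1$ for $x\ne y$, and that
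$$(2p-1)\,h^*\ge0\quad\text{for some target } h^*\in\mathcal H .$$
This covers the Bradley–Terry and Thurstone models and the unknown links of [1]. Let $w=|2p-1|$. The oracle has *margin* $\gamma$ if $w\ge\gamma$, and is *noiseless* if $w\equiv1$.

**Accuracy.** For $g,h:\mathcal X^2\to\{\pm1\}$, a set $S\subseteq\mathcal X$, and independent $X,X'\sim\mu$, let
$$K_S(g,h)=\Pr\big(X\notin S,\ X'\notin S,\ g(X,X')\ne h(X,X')\big).$$
Then $K=K_\emptyset$ is the usual Kendall distance. We call $g$ and $h$ *$(\delta,\epsilon)$-close* if $\mu(S)\le\delta$ and $K_S(g,h)\le\epsilon$ for some $S$. A learner with output $\hat h$ is *$(\delta,\epsilon)$-accurate* if there is a random set $S$, which the learner need not know, such that
$$\mathbb E\,\mu(S)\le\delta\qquad\text{and}\qquad\mathbb E\,K_S(\hat h,h^*)\le\epsilon .$$
Such a learner has $\mathbb EK(\hat h,h^*)\le2\delta+\epsilon$. It also sorts $k$ fresh samples without a single mistake with probability at least $1-k\delta-\binom k2\epsilon$.

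**Class Labels.** The *percentile* of $x$ is $r_h(x)=\mu\{y:h(x,y)=+1\}$. An *$L$-level class label* locates $r_{h^*}(X_i)$ among $L-1$ known cut points. Each cut point is uniform on $[0,1]$ and independent of the features, so that the labels probe the whole ranking. Since $\mathbb E|r_h(X)-r_{h'}(X)|\le K(h,h')$,
$$\Pr(\text{a class label differs under } h \text{ and } h')\le L\,K(h,h').\tag{1}$$

## 4. Technical Preliminary

We use four known results.

**Lemma 1** (Algebraic Sauer Lemma [20]). *If $\mathcal C\subseteq\{\pm1\}^m$ has VC dimension at most $s$, the multilinear monomials of degree at most $s$ span all real functions on $\mathcal C$. In particular, $|\mathcal C|\le\sum_{i\le s}\binom mi\le(m+1)^s$.*

**Lemma 2** (Hall's Theorem). *In a finite bipartite graph, give each left vertex a positive integer demand. Suppose that every set of left vertices has at least as many neighbors as its total demand. Then the left vertices can be assigned disjoint sets of neighbors of the demanded sizes.*

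**Lemma 3** (Chernoff Bound). *If $Z_1,\dots,Z_n\in[0,b]$ each have conditional mean at least $a$ given the past, then $\Pr(\sum_jZ_j\le na/2)\le e^{-na/(8b)}$.*

**Lemma 4** (Massart and Nédélec [21]). *Consider $t$ i.i.d. examples whose Bayes classifier lies in a class of VC dimension at most $d$. Empirical risk minimization (ERM) has expected excess risk at most $C\sqrt{d/t}$. Under margin $\gamma$, it is at most $Cd\log(e+t\gamma^2/d)/(\gamma t)$.*

## 5. Main Results

We begin with a noiseless oracle.

**Theorem 1.** *For every $\mathcal H$ there is a learner that, for all $\mu$ and $h^*\in\mathcal H$ and with a noiseless oracle, is*
$$\left(\frac{4d}{N-1},\ \ \frac dM+\frac{2d}{N(N-1)}\right)\text{-accurate.}$$
*For linear scores under which distinct samples almost surely do not tie, a hard-margin ranking SVM [22] attains this bound.*

For example, $O(dk)$ samples and $O(dk^2)$ comparisons suffice to sort a fresh list of length $k$ perfectly with probability $0.9$. A union bound on the Kendall error would require $dk^2$ samples.

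Under noise, it suffices to rank the training samples themselves.

**Theorem 2.** *Let the oracle be arbitrary, and fix a set $V$ of $\lceil N/2\rceil+2$ samples. Suppose a procedure $\mathcal A$, given the features of $V$ and the comparisons inside $V$, misorders an expected fraction at most $\eta\in(0,1]$ of the pairs of $V$. Then a learner built from $\mathcal A$, $\mathcal H$ and $\eta$ is*
$$\left(\frac{240d}{N},\ \ 11\eta+\frac{160d}{N^2}\right)\text{-accurate.}$$

Given the features, the comparisons inside $V$ are i.i.d. examples from the uniform distribution on the pairs of $V$. By Lemma 3, there are at least $M/8$ of them except with probability $e^{-M/32}$. Hence *any distribution-free guarantee for independent pairs bounds $\eta$*.

In particular, by Lemma 4, ERM under margin $\gamma$ needs $M=O\big(d\log(e/\eta)/(\gamma^2\eta)\big)$. With no margin, we may take $\eta=\Pr(w(X,X')<\gamma)+C\gamma^{-1}\sqrt{d/M}$ for any $\gamma>0$. Thus, whenever $w>0$ almost surely, $N=O(d/\delta+\sqrt{d/\epsilon})$ samples suffice for $(\delta,\epsilon)$-accuracy, however noisy the oracle is.

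These bounds are optimal, apart from the logarithm in $M$ under noise.

**Theorem 3.** *Let $\mathcal H$ be the linear scores on $\mathbb R^d$, $d\ge2$, and let $0<\epsilon\le\delta\le1/40$. Let $w(x,y)=\gamma\in(0,1]$ for all $x\ne y$. A learner that is $(\delta,\epsilon)$-accurate for all $\mu$ and $h^*$ needs*
$$N\ge c\big(d/\delta+\sqrt{d/\epsilon}\big)\qquad\text{and}\qquad M\ge cd/(\gamma^2\epsilon).$$
*If it receives $L$-level class labels instead of comparisons, it needs $N\ge cd/(L\epsilon)$.*

We next turn to the ordinary Kendall error, with nothing set aside. Fix $\mathcal H$ and $\mu$, and let the oracle be noiseless. Let $R(N,M)$ be the infimum of those $\kappa$ for which some learner, which may know $\mu$, has $\Pr(K(\hat h,h^*)\le\kappa)\ge3/4$ for all $h^*\in\mathcal H$. Define
$$\omega(\delta,\epsilon)=\sup\{K(h,h'):\ h,h'\in\mathcal H\text{ are }(\delta,\epsilon)\text{-close}\}.$$

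**Theorem 4.** *For every $\mathcal H$, $\mu$, $N$ and $M$,*
$$\frac12\,\omega\Big(\frac1{8N},\frac1{8\bar M}\Big)\ \le\ R(N,M)\ \le\ \omega\Big(\frac{64d}{N-1},\frac{32d}{\bar M}\Big).$$

This identifies when comparisons are faster than class labels. The equivalence below depends on there being no logarithms in Theorem 1.

**Corollary 1.** *With $M\ge\binom N2$, we have $R(N,M)=o(1/N)$ if and only if $\omega(t,t^2)=o(t)$ as $t\to0$. Class labels with fixed $L$ never attain $o(1/N)$, provided $\mathcal H$ contains rankings at arbitrarily small positive distance.*

The condition fails, for instance, for the scores $x+\mathbb 1_{x<t}$ with $x$ uniform on $[0,1]$, which carry a small set from the bottom to the top. Continuity excludes such moves.

**Corollary 2.** *Let $\mu$ be atomless on a metric space in which every ball of radius $t\le1$ has mass at least $at^D$, where $D\ge1$. Let every $r_h$, $h\in\mathcal H$, be $\Lambda$-Lipschitz. Then*
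$$R(N,M)\le C_{a,D,\Lambda}\Big[(d/N)^{1+1/D}+d/M\Big].$$
*For each integer $D\ge2$ and $\mu$ uniform on $[0,1]^D$, a fixed class of ReLU networks satisfies these assumptions and has $R(N,M)=\Theta(N^{-1-1/D}+1/M)$.*

The Lipschitz assumption holds whenever the scores are uniformly Lipschitz and have uniformly bounded densities. In the Gaussian linear model of [1], the exceptional set is harmless: $\omega(\delta,\epsilon)\le2\epsilon$ for $\delta\le1/100$ (Appendix D).

Finally, ordinary ERM has the same behavior up to a logarithm, with high probability. Let $\ell_h=w\,\mathbb 1_{h\ne h^*}$, whose mean is the excess risk of $h$.

**Theorem 5.** *Let $\delta,\epsilon,\alpha\in(0,1)$ satisfy $\min\{N\delta,N^2\epsilon\}\ge C(d\log N+\log(1/\alpha))$. With probability at least $1-\alpha$, the following holds for all $h\in\mathcal H$. If the average of $\ell_h(X_i,X_j)$ over $i<j$ is at most $\epsilon/100$, then some $S$ with $\mu(S)\le\delta$ satisfies $\mathbb E[\ell_h(X,X')\mathbb 1_{X,X'\notin S}]\le\epsilon$.*

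Without noise, a union bound over the at most $N^{2d}$ orders of the samples shows that every consistent $h\in\mathcal H$ has average loss $O(d\log N/M)$ with probability $0.9$. Any such $h$ therefore meets the upper bound of Theorem 4 with $Cd\log N$ in place of $d$, without knowledge of $\mu$.

Theorems 3, 4 and 5 are proved in Appendices C, D and E.

## 6. Proof of Theorems 1 and 2

View the comparisons as edges of a graph on the samples. The learner discards the two endpoints of one edge and lets the two test points take their places. It first predicts *all* comparisons between each test point and its neighbors among the remaining samples. This fails with probability $O(d/N)$. Each failure depends on one test point only, so the failures define the set $S$. Outside $S$, only the edge between the test points remains unknown, and it is predicted from all the other edges.

Both predictions come from the next lemma.

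**Lemma 5.** *Let $\mathcal E$ be finite, and let $\mathcal C\subseteq\{\pm1\}^{\mathcal E}$ be nonempty with VC dimension at most $d$. Let $B_1,\dots,B_n\subseteq\mathcal E$, with each coordinate in at most $b$ of these blocks. For $g\in\{\pm1\}^{\mathcal E}$ at Hamming distance $k$ from $\mathcal C$, put $t(g)=d$ if $k=0$ and $t(g)=5(d+k)$ otherwise. There are decoders $\phi_1,\dots,\phi_n$ such that, for every $g$,*
$$\big|\{i:\ \phi_i(g|_{\mathcal E\setminus B_i})\ne g|_{B_i}\}\big|\le b\,t(g).$$

The proof is in Appendix A. We also need three facts about random pairs. We write $|G|$ for the number of edges of a graph $G$, and $G-v$ for $G$ with vertex $v$ deleted.

**Lemma 6.** *Draw $M'$ i.i.d. uniform pairs of distinct elements of $[n]$. Let $(u,v)$ be the first pair, and let $G$ be the simple graph on $[n]$ formed by all the pairs.*

*(a) Given $v$ and $G-v$, the vertex $u$ is uniform on $[n]\setminus\{v\}$. The same holds with $u$ and $v$ exchanged.*

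*(b) Given $G$, the edge $uv$ is uniform among the edges of $G$.*

*(c) $\mathbb E[1/|G|]\le1/M'+1/\binom n2$.*

*Proof.* The graph $G-v$ is determined by $v$ and the other $M'-1$ pairs, which gives (a). Permuting the edges of $G$ preserves the probability of every sequence of edges that produces $G$, which gives (b). If edge $e$ is drawn $m_e$ times, Cauchy–Schwarz gives $1/|G|\le\sum_em_e^2/M'^2$. Since $\mathbb E\sum_em_e^2=M'+M'(M'-1)/\binom n2$, (c) follows. ∎

The main step allows imperfect labels, provided the label of a pair depends on none of the other $n-2$ samples.

**Lemma 7.** *Let $X_1,\dots,X_n\sim\mu$ be i.i.d., with $n\ge3$, and let $\xi$ be independent of them. For $i<j$, let $g_{ij}\in\{\pm1\}$ be a function of $(X_i,X_j,\xi)$ with $\Pr(g_{ij}\ne h^*(X_i,X_j))\le\eta$. Let $(G,u,v)$ be as in Lemma 6 and independent of all these variables. There is a learner that sees $(G,u,v)$, the features, and the labels $g_{ij}$ on the edges of $G$, and is*
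$$\left(\frac{20(d+M'\eta)}{n-1},\ \ 6\eta+\frac{5d}{M'}+\frac{5d}{\binom n2}\right)\text{-accurate.}$$
*If $\eta=0$, it is $\big(\frac{4d}{n-1},\ \frac d{M'}+d/\binom n2\big)$-accurate.*

*Proof.* Consider any graph $F$ with features $x_i$ at its vertices. The vectors $(h(x_i,x_j))_{ij\in F,\,i<j}$, for $h\in\mathcal H$, form a class of VC dimension at most $d$. Apply Lemma 5 to it twice.

- The *vertex decoders* have one block per vertex, consisting of its edges. Here $b=2$.
- The *edge decoders* have one block per edge. Here $b=1$.

Choose both by a fixed rule that depends only on $F$ and the features.

*The predictor.* Given a test pair $(x,y)$, replace $X_u$ by $x$ and $X_v$ by $y$, and proceed as follows.

1. Apply the vertex decoder of $G-v$ at $u$ to the labels on $G-u-v$. This predicts the labels of all edges at $u$ other than $uv$.
2. Likewise, apply the vertex decoder of $G-u$ at $v$.
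3. Apply the edge decoder of $G$ at $uv$ to the labels on $G-u-v$ and the labels predicted in steps 1 and 2.

Let $\hat h(x,y)$ be the order of $x$ and $y$ indicated by step 3, and let $\hat h(x,x)=+1$.

*The exceptional set.* Let $S_u$ be the set of $x$ for which step 1 fails to return the labels $g$ that those edges would carry if $X_u$ were $x$. Neither step 1 nor these labels involve the feature at $v$, so $S_u$ is well defined. Define $S_v$ from step 2 in the same way, and put $S=S_u\cup S_v$.

Both $\hat h$ and $S$ are determined by $(G,u,v)$, $\xi$ and $(X_i)_{i\ne u,v}$. Given these variables, $X_u$ and $X_v$ are independent draws from $\mu$. We may therefore use $(X_u,X_v)$ as the test pair when computing $\mathbb E\mu(S)$ and $\mathbb EK_S(\hat h,h^*)$.

Let $k$ be the number of edges of $G$ on which $g$ differs from $h^*$. Then $\mathbb Ek\le M'\eta$. The label vectors of $G$, $G-u$ and $G-v$ all have $t(g)\le5(d+k)$.

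*Mass of $S$.* Condition on all features, $\xi$, $v$ and $G-v$. This fixes the labels and the vertex decoders of $G-v$, and at most $2t(g)$ of these decoders fail. By Lemma 6(a), $u$ is still uniform among the $n-1$ vertices. Hence
$$\mathbb E\mu(S_u)=\Pr(X_u\in S_u)\le\frac{10(d+M'\eta)}{n-1}.$$
The same bound holds for $S_v$.

*Error outside $S$.* If $X_u,X_v\notin S$, step 3 receives exactly the labels $g$ on all edges other than $uv$. It then gives the true order unless the edge decoder fails at $uv$ or the label $g$ of $uv$ is wrong. Condition on all features, $\xi$ and $G$. By Lemma 6(b),
$$\mathbb EK_S(\hat h,h^*)\le\mathbb E\,\frac{5(d+k)+k}{|G|}.$$
By Lemma 6(b) again, $\mathbb E[k/|G|]$ is the probability that the label of $uv$ is wrong, which is at most $\eta$. Lemma 6(c) now gives the first claim. If $\eta=0$, then almost surely $k=0$ and $t(g)=d$, and the same two estimates give the second claim. ∎

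*Proof of Theorem 1.* Apply Lemma 7 with $n=N$, $M'=M$ and $g_{ij}=h^*(X_i,X_j)$, taking $G$ to be the graph of observed comparisons. The claim about the SVM is proved in Appendix B. ∎

*Proof of Theorem 2.* Let $n=\lfloor N/2\rfloor$. For $i<j\le n$, let $V_{ij}=\{i,j\}\cup\{n+1,\dots,N\}$, which has the size of $V$. Relabel $V_{ij}$ uniformly at random, run $\mathcal A$ on its features and the comparisons inside it, and let $g_{ij}$ be the answer for the pair $(i,j)$.

The law of the data on $V_{ij}$ is invariant under relabeling. So $\mathcal A$ receives input of the usual law, and the position of $(i,j)$ is uniform and independent of that input. Thus $\Pr(g_{ij}\ne h^*(X_i,X_j))\le\eta$.

Represent the oracle by independent uniform variables $U_m\in[0,1]$, with $Y_m=+1$ if and only if $U_m\le p(X_{I_m},X_{J_m})$. Let $\xi$ consist of $X_{n+1},\dots,X_N$, all triples $(I_m,J_m,U_m)$, the relabelings, and the randomness of $\mathcal A$. Then $\xi$ is independent of $X_1,\dots,X_n$, and $g_{ij}$ is a function of $(X_i,X_j,\xi)$.

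The learner now draws its own graph $G$ on $[n]$ from $M'=\lceil d/\eta\rceil$ pairs and labels it by $g$. This requires no further comparisons. Lemma 7 gives the result, since $M'\eta\le2d$, $d/M'\le\eta$ and $n-1\ge N/4$. ∎

## 7. Conclusion

Samples and comparisons play separate roles in rank regression. The number of samples determines how much of the population may be ranked badly. The number of comparisons and their noise determine the error on the rest, down to $d/N^2$. Whether this improves the ordinary Kendall error is decided by the modulus $\omega$.

Several questions remain. Our general learner is not computationally efficient, and its predictions need not be transitive. Its logarithm-free guarantee holds in expectation, while our exponential tail bound costs a factor $\log N$. The two sides of Theorem 4 differ by a factor $O(d)$ in their arguments. Finally, we assume throughout that the target belongs to the class.

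## Appendix A. Proof of Lemma 5

Suppose the vectors within distance $k$ of $\mathcal C$ shatter $m$ coordinates. By Lemma 1 and the inequality $\sum_{i\le s}\binom mi\le8^s(9/8)^m$,
$$2^m\le\sum_{i\le d}\binom mi\sum_{i\le k}\binom mi\le8^{d+k}(81/64)^m .$$
Since $(128/81)^5>8$, this gives $m\le5(d+k)$. Hence, for every $s$, the set $\{g:t(g)\le s\}$ has VC dimension at most $s$.

Fix a nonempty $\mathcal F\subseteq\{\pm1\}^{\mathcal E}$. Choose a basis of the real functions on $\mathcal F$ greedily among monomials, in order of increasing degree. The number of basis elements of degree at most $s$ is the dimension of the span of all such monomials on $\mathcal F$. By Lemma 1, this is at least $|\{g\in\mathcal F:t(g)\le s\}|$. So the $j$-th smallest degree is at most the $j$-th smallest value of $t$ on $\mathcal F$, and the degrees sum to at most $\sum_{g\in\mathcal F}t(g)$.

Let $a_i$ be the number of distinct restrictions of members of $\mathcal F$ to $\mathcal E\setminus B_i$. The basis monomials that avoid $B_i$ are linearly independent functions of this restriction, so there are at most $a_i$ of them. A monomial of degree $s$ meets at most $bs$ blocks. Therefore
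$$\sum_{i=1}^na_i\ \ge\ \sum_{g\in\mathcal F}\big(n-b\,t(g)\big).\tag{2}$$

Form a bipartite graph whose left vertices are the $g$ with $n>b\,t(g)$. Give $g$ the demand $n-b\,t(g)$, and join it to the $n$ right vertices $(i,g|_{\mathcal E\setminus B_i})$. Inequality (2) is the hypothesis of Lemma 2. If $(i,z)$ is assigned to $g$, set $\phi_i(z)=g|_{B_i}$, and define the remaining values arbitrarily. Every $g$ is then decoded correctly at $n-b\,t(g)$ or more indices. ∎

## Appendix B. Proof of Theorem 1 for the SVM

We adapt the support vector argument of [23]. For a graph $F$, let $\beta(F)$ be the vector of least norm satisfying $h^*(X_i,X_j)\,\beta^\top(X_i-X_j)\ge1$ on every edge with $X_i\ne X_j$. By the KKT conditions and Carathéodory's theorem, there is a set $F_0$ of at most $d$ *support edges* such that $\beta(F')=\beta(F)$ whenever $F_0\subseteq F'\subseteq F$. Choose $F_0$ by a fixed rule.

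Let $G$ be the comparison graph and $(u,v)=(I_1,J_1)$. The learner outputs $\hat\beta=\beta(G-u-v)$. Let $S_u$ be the set of values of $X_u$ for which $\beta(G-v)\ne\hat\beta$, define $S_v$ symmetrically, and put $S=S_u\cup S_v$. As in Lemma 7, $(X_u,X_v)$ serves as the test pair.

If $X_u\in S_u$, then $u$ is an endpoint of a support edge of $G-v$. By Lemma 6(a), this has probability at most $2d/(N-1)$, and likewise for $v$.

If $X_u,X_v\notin S$, then $\hat\beta$ satisfies the constraints of all edges other than $uv$, and so is the solution for those edges. It can then misorder $(X_u,X_v)$ only if $uv$ is a support edge of $G$. By Lemma 6(b) and (c), this has probability at most $d/M+d/\binom N2$. ∎

## Appendix C. Proof of Theorem 3

We use Assouad's method. Let $k=d-1$, and fix an integer $n\ge1$ and $q\in(0,1/2]$. Let $X=(A,Z)$, where $A$ is uniform on $[n]$. Independently, $Z\in\mathbb R^k$ equals $0$ with probability $1-q$ and each unit vector $e_j$ with probability $q/k$. For $\sigma\in\{\pm1\}^k$, let $h_\sigma$ have score $3A+\sigma^\top Z$.

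Flipping $\sigma_j$ affects only pairs with equal $A$ in which some member has $Z=e_j$. These have mass at most $\rho=2q/(nk)$. The total variation distance between the two laws of the data is therefore at most
$$\min\Big\{Nq/k,\ \ \tbinom N2\rho,\ \ \gamma\sqrt{M\rho}\Big\}.\tag{3}$$
The first two terms are union bounds over samples and over pairs. For the third, condition on the features and pairs, and suppose $T$ comparisons are affected. The Hellinger affinity is $(1-\gamma^2)^{T/2}$, so the distance is at most $\sqrt{1-(1-\gamma^2)^T}\le\gamma\sqrt T$, and $\mathbb ET\le M\rho$. For class labels, (1) replaces (3) by $NL\rho$.

Suppose this bound is at most $1/2$, and let $\sigma$ be uniform. The order of each pair $((a,0),(a,e_j))$ is reversed by flipping $\sigma_j$, so the pair is misordered with probability at least $1/4$. These pairs have total mass $q(1-q)/n\ge q/(2n)$. For any $S$, those with a member in $S$ have mass at most $\mu(S)/n$. Hence $(\delta,\epsilon)$-accuracy forces $n\epsilon+\delta\ge q/8$.

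Consequently, whenever $n\epsilon+\delta<q/8$, every term of (3) exceeds $1/2$, or $NL\rho>1/2$ in the case of class labels. We make two such choices.

- With $n=1$ and $q=17\delta$, we get $N>k/(34\delta)$.
- With $n=\lfloor1/(40\epsilon)\rfloor$ and $q=1/2$, we have $\rho\le80\epsilon/k$. We get $N^2>k/(80\epsilon)$ and $M>k/(320\gamma^2\epsilon)$, or $NL>k/(160\epsilon)$ for class labels. ∎

## Appendix D. Proof of Theorem 4 and Its Corollaries

**Upper bound.** By Theorem 1 and Markov's inequality, with probability at least $3/4$ the predictor $\hat h$ is $(\frac{32d}{N-1},\frac{16d}{\bar M})$-close to $h^*$. Output any $h\in\mathcal H$ that is this close to $\hat h$, if there is one. Taking the union of the two exceptional sets shows that $h$ is $(\frac{64d}{N-1},\frac{32d}{\bar M})$-close to $h^*$.

**Lower bound.** Let $h,h'\in\mathcal H$ be $(\frac1{8N},\frac1{8\bar M})$-close through a set $S$. Run the learner under both targets with the same features, pairs and internal randomness. The datasets differ only if a sample lies in $S$, or if one of the at most $\bar M$ distinct compared pairs is a disagreement outside $S$. This has probability at most $1/4$. If the learner attains $\kappa$, then with probability at least $1/4$ a single output is within $\kappa$ of both $h$ and $h'$. So $K(h,h')\le2\kappa$. ∎

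**Proof of Corollary 1.** Here $\bar M=\binom N2$. With $s=1/(8N)$ and $t=64d/(N-1)$, Theorem 4 gives
$$\tfrac12\omega(s,s^2)\le R(N,M)\le\omega(t,t^2).$$
The equivalence follows because $\omega$ is monotone. For class labels, take $h,h'$ at a small distance $\kappa>0$ and $N=\lfloor1/(4L\kappa)\rfloor$. By (1), the datasets differ with probability at most $1/4$. As above, the minimax error is at least $\kappa/2\ge1/(8L(N+1))$, and this occurs for arbitrarily large $N$. ∎

**Proof of Corollary 2.** Assume $\Lambda\ge1$ and $\delta\le1$. Let $h,h'\in\mathcal H$ be $(\delta,\epsilon)$-close through $S$, and put
$$\Delta=\sup_x|r_h(x)-r_{h'}(x)|,\qquad\psi(x)=\mu\{y:h(x,y)\ne h'(x,y)\}.$$
The $j$-th moment of $r_h(X)$ is the probability that $X$ is the highest of $j+1$ samples. This equals $1/(j+1)$, so $r_h(X)$ is uniform on $[0,1]$. If $h$ and $h'$ disagree on $(x,y)$, then $|r_h(x)-r_h(y)|\le2\Delta$. Hence
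$$|r_h(x)-r_{h'}(x)|\le\psi(x)\le4\Delta,\qquad K(h,h')\le\epsilon+2\int_S\psi\,d\mu\le\epsilon+8\delta\Delta.\tag{4}$$
Suppose $\Delta>0$, and pick $x_0$ with $|r_h(x_0)-r_{h'}(x_0)|\ge3\Delta/4$. Then $\psi\ge\Delta/2$ on the ball $B$ of radius $\Delta/(8\Lambda)$ around $x_0$. If $\mu(B)\le2\delta$ or $\Delta\le4\delta$, then $\Delta\le C_{a,D,\Lambda}\delta^{1/D}$. Otherwise,
$$\epsilon\ge\mu(B\setminus S)\,(\Delta/2-\delta)\ge\delta\Delta/4 .$$
By (4), $\omega(\delta,\epsilon)\le C_{a,D,\Lambda}\delta^{1+1/D}+33\epsilon$, and this is trivial for $\delta>1$. Theorem 4 gives the upper bound, since $d/N^2\le(d/N)^{1+1/D}$.

For tightness, let $z$ be the center of $[0,1]^D$. For $t\in[0,1/4]$, let $h_t$ have score
$$s_t(x)=x_1+\tfrac12\max\{0,\ t-\|x-z\|_\infty\}.$$
These are ReLU networks of one architecture. Each is $3/2$-Lipschitz for $\|\cdot\|_\infty$ and increases in $x_1$ with slope at least $1/2$. So $s_t(X)$ has density at most $2$, and the percentile is $3$-Lipschitz.

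The rankings $h_t$ and $h_0$ are $((2t)^D,0)$-close. They disagree on $(x,y)$ whenever $\|x-z\|_\infty\le t/2$, $x_1<y_1<x_1+t/4$ and $|y_2-z_2|>t$. Thus $K(h_t,h_0)\ge t^{D+1}/8$. Taking $t=(8N)^{-1/D}/4$ in Theorem 4 gives $R\ge c_DN^{-1-1/D}$. Moreover, $K(h_t,h_0)$ is continuous in $t$, so $\omega(0,\epsilon)\ge\min\{\epsilon,c_D\}$ and $R\ge c_D'/M$. ∎

**Gaussian features.** Let $d\ge2$. Whiten the features and project them onto a plane containing the two nonzero parameter vectors. If these form an angle $\theta$, then $K=\theta/\pi$. The points misordered against $x$ form a double wedge of angle $\theta$ with apex $x$. Polar coordinates around $x$ give $\psi(x)\le\theta\sqrt{(1+\|x\|^2)/(2\pi)}$, so $\|\psi\|_{L^2}\le2.2K$. By Cauchy–Schwarz, $K\le\epsilon+2\int_S\psi\,d\mu\le\epsilon+4.4\sqrt\delta\,K$. Hence $K\le2\epsilon$ when $\delta\le1/100$.

## Appendix E. Proof of Theorem 5

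For a symmetric $g:\mathcal X^2\to[0,1]$ and a distribution $\nu$, call $\int g(x,y)\,d\nu(y)$ the *degree* of $x$, and $\iint g\,d\nu\,d\nu$ the *mass* of $g$. Call $h$ *heavy* if it has no set $S$ as in the theorem. Let $\lambda=\epsilon/\delta$.

**Step 1: a heavy loss dominates a function of small degree.** Among symmetric $g$ with $0\le g\le\ell_h$ and $\mu$-degrees at most $\lambda$ almost everywhere, choose one of largest mass $m$. It exists by weak compactness in $L^2$. Let $S$ be the set of points of degree $\lambda$, so that $\lambda\mu(S)\le m$.

We have $g=\ell_h$ almost everywhere on $S^c\times S^c$. Otherwise, for a small $s>0$, adding $s(\ell_h-g)$ on the pairs whose two degrees are at most $\lambda-s$ would increase the mass. Thus $m\le\epsilon$ would make $S$ a set as in the theorem, and a heavy $h$ has $m>\epsilon$. After changing $g$ on a null set, the degree bound holds everywhere.

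**Step 2: a lower tail bound.** Let $g$ have $\nu$-degrees at most $b$ and mass at least $m>0$. Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be i.i.d. from $\nu$, and put $T=nb+1$. We claim that
$$\Pr\Big(\sum_{i,j}g(Z_i,Z_j')\le n^2m/8\Big)\le e^{-nm/(16b)}+e^{-n^2m/(32T)}.\tag{5}$$
Define
$$F_j(x)=\min\Big\{T,\ \sum_{l\le j}g(x,Z_l')\Big\},\qquad\Psi_j=\int F_j\,d\nu .$$
The increments of $\Psi_j$ lie in $[0,b]$. Wherever $F_{j-1}(x)\le nb$, we have $F_j(x)-F_{j-1}(x)=g(x,Z_j')$. The other $x$ have $\nu$-measure at most $\Psi_{j-1}/(nb)$. So the $j$-th increment has conditional mean at least $m-\Psi_{j-1}/n$, which is at least $m/2$ while $\Psi_{j-1}\le nm/2$.

Replace the increments by $b\ge m$ once this level is exceeded. Lemma 3 then gives $\Pr(\Psi_n\le nm/4)\le e^{-nm/(16b)}$. Given the $Z_j'$ with $\Psi_n>nm/4$, the variables $F_n(Z_i)\in[0,T]$ are i.i.d. with mean $\Psi_n$. A second application of Lemma 3 proves (5).

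**Step 3: a union bound.** Draw a pool of $Q=N^6$ i.i.d. points from $\mu$, with empirical distribution $\nu$. Draw $X_1,\dots,X_N$ from the pool with replacement. Call a restriction of $\ell_h$ to the pool *certified* if it dominates a symmetric nonnegative function with $\nu$-degrees at most $2\lambda$ and mass at least $\epsilon/2$. Let $\mathcal B$ be the event that some certified restriction has average at most $\epsilon/100$ over the pairs of samples.

Given the pool, the samples are i.i.d. from $\nu$, and there are at most $(Q^2+1)^d$ restrictions by Lemma 1. Apply (5) with $n=\lfloor N/2\rfloor\ge N/3$, $b=2\lambda$ and $m=\epsilon/2$. A sum above $n^2\epsilon/16$ makes the average over pairs exceed $\epsilon/72$. Therefore
$$\Pr(\mathcal B)\le2(Q^2+1)^d\,e^{-c\min\{N\delta,\,N^2\epsilon\}}\le\alpha/4 .$$

On the other hand, the $N$ sampled indices are distinct with probability at least $1/2$. Given distinct indices, the samples and the other $Q-N$ pool points are all i.i.d. from $\mu$. Condition further on samples for which the conclusion of the theorem fails. Fix a heavy $h$ that violates it, and its function $g$ from Step 1.

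Recall that $\lambda\ge\epsilon\ge C/N^2$. The samples and the diagonal contribute at most $(N+1)/Q\le\lambda/2$ to any $\nu$-degree. By Hoeffding's inequality, all $\nu$-degrees of pool points are thus at most $2\lambda$, except with probability $Qe^{-Q\lambda^2/2}\le1/4$. The average of $g$ over pairs of the other pool points has mean above $\epsilon$ and variance $O(1/Q)$. By Chebyshev's inequality, the $\nu$-mass of $g$ is at least $\epsilon/2$, except with probability at most $1/4$. So $\mathcal B$ occurs with conditional probability at least $1/2$.

The conclusion of the theorem therefore fails with probability at most $4\Pr(\mathcal B)\le\alpha$. ∎
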